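# The Worst-Case Value of Knowing a Random Model Matrix With Uncorrelated Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the estimation of a deterministic vector of bounded Euclidean norm in a complex linear model with white noise. The model matrix is random, with a known mean $M$ of full column rank and uncorrelated entries of a known, common variance. Eldar derived a closed-form linear minimax mean-squared error (MSE) estimator that uses only these statistics. We ask how much can be gained by an arbitrary estimator that is told both the distribution of the matrix and its realization. We show that, under an unfavorable distribution with the given statistics, the gain is at most an absolute constant. We also find the sharp constant in the limit in which $(M^*M)^{-1}$ has large effective rank. In this limit, the error floor that remains as the noise vanishes can be lowered by a factor approaching $\kappa\approx1.5215$ (1.82 dB) for some means, and by no more for any mean. The same $\kappa$ is the largest gain over all noise levels if the noise covariance may vary with the matrix. For independent noise, the largest gain over all noise levels lies between $\kappa$ and $\kappa+1$.

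**Index Terms**—Channel state information, linear models, lower bounds, minimax MSE, random model matrix, random projections.

## I. INTRODUCTION

Many problems in communications and array processing call for estimating a deterministic vector $x$ from observations $y=Hx+w$, where $w$ is noise and $H$ is a random matrix. Often only the mean and covariance of $H$ are available. For this setting, Eldar [1] found the linear estimator with the smallest worst-case MSE over an ellipsoid, complementing earlier results for known and for boundedly perturbed matrices [2].

Suppose that $\|x\|\le U$, the noise is white with variance $\sigma_w^2$, and $H$ has mean $M$ of full column rank and uncorrelated entries of variance $\sigma_h^2$. The estimator [1, eq. (58)] and its worst-case MSE are then

$$\hat x=\frac{(M^*M)^{-1}M^*y}{1+S},\qquad \mathcal E_{\rm MX}=\frac{U^2S}{1+S},\tag{1}$$

where $S=S_h+S_w$ and

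$$S_h=\sigma_h^2\operatorname{Tr}((M^*M)^{-1}),\qquad S_w=\frac{\sigma_w^2}{U^2}\operatorname{Tr}((M^*M)^{-1}).$$

As $\sigma_w\to0$, the MSE tends to a positive floor. It is natural to blame this floor on ignorance of $H$. Indeed, if the entries of $H$ are independent and Gaussian, then an estimator that sees $H$ recovers $x$ exactly in the absence of noise.

Existing lower bounds do not tell us whether the second-order statistics guarantee such an improvement. For a fixed, known matrix and Gaussian noise, linear estimators are close to optimal [3], [4]. For an observed random matrix with a *given* distribution, Pathak, Wainwright, and Xiao [5] characterize the minimax risk up to a universal constant. Their setting is the closest to ours, and our question amounts to maximizing the risk over all distributions with prescribed moments. For unobserved random perturbations, Bekri, Juditsky, and Nemirovski [6] design linear and nonlinear estimators with computable upper bounds on the risk. We are not aware of an earlier bound that compares the floor in (1) with the MSE attainable when $H$ is observed.

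In this paper we show that, in the worst case, a fixed fraction of the floor survives perfect knowledge of $H$. The answer is governed by the solution of

$$\psi'(s)=\bigl(1-\sqrt{\psi(s)}\bigr)^2,\qquad\psi(0)=0.\tag{2}$$

The function $\psi$ is concave and increases to $1$. Explicitly, $\psi(s)=t^2$ when $s=2t/(1-t)+2\ln(1-t)$. Define the effective rank

$$r(M)=\frac{\operatorname{Tr}((M^*M)^{-1})}{\|(M^*M)^{-1}\|}.$$

We prove that, as $r(M)\to\infty$, some distribution with the given statistics forces an MSE of at least $(1-o(1))U^2\psi(S_h)$ on every estimator that knows $H$. We also prove that no larger function can replace $\psi$. The largest possible reduction of the floor in this limit is therefore

$$\kappa=\max_{s>0}\frac{s}{(1+s)\psi(s)}.\tag{3}$$

The ratio in (3) tends to $1$ at both ends of its range. Numerically, $\kappa\approx1.5215$, attained near $s=0.65$.

Section II formulates the problem and treats a special case. Section III reduces the lower bound to the construction of a random projection, which is carried out in Section IV. Section V gives an estimator that attains the bound and discusses the assumptions.

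Throughout, $(\cdot)^*$ is the Hermitian conjugate, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Complex Gaussian vectors are circular.

## II. ESTIMATORS THAT KNOW THE MODEL MATRIX

Fix $M\in\mathbb C^{n\times m}$ of rank $m$, together with $U>0$, $\sigma_h>0$, and $\sigma_w\ge0$. Let $\mathcal P$ be the set of distributions of $(H,w)$ with

$$E\{H\}=M,\quad \operatorname{Cov}(\operatorname{vec}H)=\sigma_h^2I,\quad E\{w\mid H\}=0,\quad E\{ww^*\}=\sigma_w^2I.\tag{4}$$

As in [1], only Hermitian covariances are prescribed. Let $\mathcal P_{\rm ind}$ be the subset on which $H$ and $w$ are independent, which is the model of [1]. The two sets coincide when $\sigma_w=0$. The MSE in (1) is valid on all of $\mathcal P$. We study

$$\mathcal E=\sup_{\mathcal P}\ \inf_f\ \sup_{\|x\|\le U}E\{\|f(Hx+w,H)-x\|^2\},\tag{5}$$

where $f$ ranges over all measurable functions, and the corresponding quantity $\mathcal E_{\rm ind}$ for $\mathcal P_{\rm ind}$. The distribution in (5) is chosen first, so $f$ may depend on it. Clearly $\mathcal E_{\rm ind}\le\mathcal E\le\mathcal E_{\rm MX}$.

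We use two reductions. First, after scaling and unitary changes of basis, we may take $U=1$ and let $M$ be diagonal with entries $\mu_i>0$, followed by zero rows. We call the coordinates of $x$ *modes* and write

$$a_i=(\sigma_h^2+\sigma_w^2)/\mu_i^2,\qquad S=\sum_i a_i,\qquad r(M)=S/\max_i a_i.$$

Second, for lower bounds it is enough that the two covariances be *dominated* by those in (4). To see this, add independent terms to $H$ and $w$. Let each term be zero with probability $1-\epsilon$, and otherwise centered Gaussian with $1/\epsilon$ times the missing covariance. This restores (4), preserves independence when it holds, and leaves every MSE at least $(1-\epsilon)^2$ times its former value. In particular, $\mathcal E$ and $\mathcal E_{\rm ind}$ are nondecreasing in $\sigma_h$ and $\sigma_w$.

### A. Special Case

Let $M=\mu I$ and $\sigma_w=0$. For $1\le k<m$, let $P$ project onto a uniformly distributed $k$-dimensional subspace of $\mathbb C^m$, and put

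$$H=\frac{\mu m}{m-k}(I-P).$$

Then $E\{H\}=M$. By unitary invariance, the total variance $k(m-k)/m$ of $P$ is spread equally over the $m^2-1$ traceless directions. Thus $\operatorname{Cov}(\operatorname{vec}H)\preceq\sigma_h^2I$ when

$$S=\frac{m^2}{m^2-1}\,\frac{k}{m-k}.$$

Draw $x$ uniformly from the unit sphere. The reflection $I-2P$ preserves both this distribution and $y$, so every estimator has average MSE at least $E\{\|Px\|^2\}=k/m$. For these values of $S$, therefore, $\mathcal E_{\rm MX}/\mathcal E\le m^2/(m^2-1)$. Knowing $H$ gains almost nothing.

The main task is to extend this construction to arbitrary singular values.

## III. PROJECTION FORMULATION OF THE LOWER BOUND

We pass from a Gaussian prior to the unit ball by truncation, in the spirit of Pinsker [3]. The error must be relative, because $S$ may be arbitrarily small.

*Lemma 1:* Let $\Omega$ be a random element that determines $H$, and let $w$ be centered Gaussian given $\Omega$. Let $x$ be independent of $(\Omega,w)$ and centered Gaussian with covariance $\rho\Pi$, where $\operatorname{Tr}\Pi=1$ and $0<\rho<1$. Put $e=x-E\{x\mid\Omega,y\}$. Then every estimator $f(y,H)$ has worst-case MSE over the unit ball at least

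$$(1-\sqrt{8p})\,E\{\|e\|^2\},\qquad p=\min\{\rho,\ \|\Pi\|/(1-\rho)^2\}.$$

*Proof:* The Markov and Chebyshev inequalities give $\Pr\{\|x\|>1\}\le p$. Let $\mathcal A$ be the event that both $x$ and $x-2e$ lie in the ball. Given $(\Omega,y)$, the distribution of $e$ and the event $\mathcal A$ are invariant under $e\mapsto-e$. Hence the worst-case MSE is at least

$$E\{\|f-x\|^21_{\mathcal A}\}\ge E\{\|e\|^21_{\mathcal A}\}\ge E\{\|e\|^2\}-2E\{\|e\|^21_{\|x\|>1}\}.$$

Given $\Omega$, the vector $e$ is Gaussian, so $E\{\|e\|^4\mid\Omega\}\le2E\{\|e\|^2\mid\Omega\}^2$. Since $x$ is independent of $\Omega$, the conditional Cauchy–Schwarz inequality bounds the last expectation by $\sqrt{2p}\,E\{\|e\|^2\}$. ∎

*Lemma 2:* Let $0<\epsilon<1$. Let $\pi$ be a positive probability vector on a subset of the modes, with $\max_i\pi_i\le\epsilon^4/8$. Let $P$ be a random orthogonal projection indexed by this subset, with $P_{ii}<1$ and

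$$E\left\{\frac{|P_{ij}|^2}{(1-P_{ii})^2}\right\}\le\frac{a_i\pi_j}{\pi_i},\qquad i\ne j.\tag{6}$$

Then $\mathcal E\ge(1-\epsilon)^2\sum_i\pi_iE\{P_{ii}\}$.

*Proof:* Outside the subset, set the entries of $x$, $w$, and $H-M$ to zero. Conjugate $P$ by a diagonal matrix of independent uniform phases. This changes neither (6) nor the diagonal part $D$ of $P$. Let $\Pi=\operatorname{diag}(\pi_i)$, $\rho=1-\epsilon$, and $\lambda=\sigma_h/(\sigma_h^2+\sigma_w^2)^{1/2}$, and define

$$T=(1-\lambda)D+\lambda P,\qquad C=\operatorname{diag}(\mu_i)\Pi^{1/2}(I-D)^{-1},\qquad H=C(I-T)\Pi^{-1/2}.$$

Since $0\preceq T\preceq I$, we may take $w$, given $P$, to be centered Gaussian with covariance $\rho\,C(T-T^2)C$.

The diagonal entries of $H$ are the $\mu_i$, and for $i\neq j$

$$H_{ij}=-\lambda\mu_i\sqrt{\pi_i/\pi_j}\,\frac{P_{ij}}{1-P_{ii}}.$$

The random phases make these entries centered and uncorrelated. By (6), their variances are at most $\lambda^2\mu_i^2a_i=\sigma_h^2$.

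The phases also make the entries of $w$ uncorrelated. From $P^2=P$ we have $(T-T^2)_{ii}=(1-\lambda^2)\sum_{j\ne i}|P_{ij}|^2$. Hence (6) gives $E\{|w_i|^2\}\le(1-\lambda^2)\mu_i^2a_i=\sigma_w^2$. Both covariances are thus dominated as required.

Now let $x=\Pi^{1/2}u$, with $u$ centered Gaussian of covariance $\rho I$, and put $w'=C^{-1}w$. Given $P$, the vectors

$$C^{-1}y=(I-T)u+w',\qquad u-C^{-1}y=Tu-w'$$

are jointly Gaussian and uncorrelated, and the second has covariance $\rho T$. The covariance of $x$ given $(P,y)$ is therefore $\rho\,\Pi^{1/2}T\Pi^{1/2}$, with trace $\rho\sum_i\pi_iP_{ii}$. Apply Lemma 1 with $\Omega=P$, noting that $p\le\epsilon^2/8$. ∎

## IV. UNFAVORABLE DISTRIBUTIONS

In Section IV-A we construct random projections with a nearly prescribed mean diagonal. In Section IV-B we combine them so that (6) holds, and in Section IV-C we choose their parameters. For $0<\delta_i<1$ we write

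$$v_i=\delta_i(1-\delta_i),\qquad d_i=\delta_i/(1-\delta_i).$$

### A. Random Projections With a Prescribed Diagonal

The next lemma uses the standard leave-one-out method [7]. Closely related formulas for the mean of a Gaussian projection appear in [8], and second-order formulas in a proportional regime appear in [9]. We give a proof because we need an entrywise bound that is uniform in the dimension and in the profile.

*Lemma 3:* For all $\theta,\epsilon\in(0,1)$ there is an $\eta>0$ with the following property. Suppose that $\delta_1,\dots,\delta_k\in(0,\theta]$ and $\max_iv_i\le\eta v$, where $v=\sum_iv_i$. Then there is a random $k\times k$ orthogonal projection $P$ with $P_{ii}<1$ and

$$E\{P_{ii}\}\ge(1-\epsilon)\delta_i,\qquad E\left\{\frac{|P_{ij}|^2}{(1-P_{ii})^2}\right\}\le\frac{d_iv_j}{v}\quad(i\ne j).\tag{7}$$

*Proof:* Let $s=\sum_i\delta_i$. We first treat large $s$. All asymptotic statements refer to $s\to\infty$ with $\theta$ fixed, and are uniform in everything else. Put $\nu=\lfloor s\rfloor$. Both $v$ and $\sum_id_i$ are of order $\nu$, and $d_i\le\bar d=\theta/(1-\theta)$.

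Let $\gamma_i$ be independent standard Gaussian vectors in $\mathbb R^\nu$. Set $z_i=\sqrt{d_i}\gamma_i$ and $B=\sum_lz_lz_l^*$. Let $B_i$ and $B_{ij}$ denote this sum with the indicated terms removed. We claim that

$$E\{\|B_{ij}^{-1}\|^4\}=O(\nu^{-4}).\tag{8}$$

The numbers $\delta_l/\theta$, $l\ne i,j$, lie in $[0,1]$ and sum to at least $N=\lfloor(s-2)/\theta\rfloor$. They therefore dominate a convex combination of indicators of $N$-element sets. Since $d_l\ge\delta_l$ and $X\mapsto\|X^{-1}\|^4$ is convex and decreasing, the left side of (8) is at most $\theta^{-4}E\{\|\Gamma^\dagger\|^8\}$. Here $\Gamma^\dagger$ is the pseudoinverse of a real standard Gaussian $\nu\times N$ matrix. By [10, Prop. 10.4], for $N\ge\nu+4$ and $t\ge1$,

$$\Pr\left\{\|\Gamma^\dagger\|\ge\frac{\mathrm e\,t\sqrt N}{N-\nu+1}\right\}\le t^{-(N-\nu+1)}.$$

As $N/\nu\to1/\theta>1$, this proves (8). The same bound follows for $B_i$ and $B$.

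Let $\tau_q=\operatorname{Tr}B^{-q}$, and write $\xi\approx\xi'$ when $E\{|\xi-\xi'|^2\}\to0$. For $X=B_j$ or $X=B_{ij}$,

$$\gamma_j^*X^{-1}\gamma_j\approx\tau_1,\qquad \nu\,\gamma_j^*X^{-2}\gamma_j\approx\nu\tau_2.\tag{9}$$

Indeed, given $X$, the form $\gamma_j^*X^{-q}\gamma_j$ has mean $\operatorname{Tr}X^{-q}$ and variance at most $2\nu\|X^{-1}\|^{2q}$. By eigenvalue interlacing, $|\operatorname{Tr}X^{-q}-\tau_q|\le2\|X^{-1}\|^q$. So (8) implies (9). It also shows that $\tau_1$ is bounded in $L^4$ and $\nu\tau_2$ in $L^2$.

Define $P_{ij}=z_i^*B^{-1}z_j$, which is an orthogonal projection of rank $\nu$. By the matrix inversion lemma,

$$P_{jj}=\frac{d_j\gamma_j^*B_j^{-1}\gamma_j}{1+d_j\gamma_j^*B_j^{-1}\gamma_j}<1.$$

By (9), this differs from $d_j\tau_1/(1+d_j\tau_1)$ by $o(d_j)$ in $L^1$. We have $\sum_jP_{jj}=s+O(1)$, whereas

$$\left|\sum_j\frac{d_j\tau_1}{1+d_j\tau_1}-s\right|=|\tau_1-1|\sum_j\frac{\delta_j}{1+d_j\tau_1}\ge\frac{s|\tau_1-1|}{1+\bar d\tau_1}.$$

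It follows that $\tau_1\to1$ in probability, and the $L^4$ bound gives $\tau_1\approx1$. Consequently $E\{P_{jj}\}=(1+o(1))\delta_j$.

For either choice of $X$, (9) and the identity $d_j/(1+d_j)^2=v_j$ now give

$$E\{z_j^*(X+z_jz_j^*)^{-2}z_j\}=E\left\{\frac{d_j\gamma_j^*X^{-2}\gamma_j}{(1+d_j\gamma_j^*X^{-1}\gamma_j)^2}\right\}=v_j\bigl(E\{\tau_2\}+o(1/\nu)\bigr).\tag{10}$$

Take $X=B_j$ and sum over $j$. Since $\sum_jz_j^*B^{-2}z_j=\tau_1$, we obtain $E\{\tau_2\}=(1+o(1))/v$.

Finally, $P_{ij}/(1-P_{ii})=z_i^*B_i^{-1}z_j$. Its second moment is $d_iE\{z_j^*B_i^{-2}z_j\}$, which equals $(1+o(1))d_iv_j/v$ by (10) with $X=B_{ij}$. Replace $P$ by zero, independently, with probability $\epsilon/4$. This proves (7), with $\epsilon/2$ in place of $\epsilon$, whenever $s\ge s_0(\theta,\epsilon)$.

If $s<s_0$, put $\delta_i'=\delta_is_0/s$. The hypothesis gives $\delta_i\le\delta_i'\le\beta$, where $\beta=\eta s_0/(1-\theta)$. Choose $\eta$ so that $\beta\le\min\{\theta,\epsilon/6\}$. Apply the preceding case to $\delta'$, keep the projection with probability $(1-\beta)^3s/s_0$, and otherwise use zero. The mean diagonal is at least $(1-\epsilon)\delta_i$. The second expectation in (7) is at most $(1-\beta)\delta_i\delta_j/s\le d_iv_j/v$. ∎

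### B. Coupling Groups of Modes

Suppose that we have disjoint *packets* of $K$ modes each. Packet $k$ has a weight $A_k>0$ such that $a_i\ge A_k/K$ for each of its modes.

A *schedule* consists of disjoint nonempty groups $G_1,\dots,G_L$ of packets, not necessarily using every packet, and levels $\phi_1\ge\dots\ge\phi_L>0$. We set $\delta_k=\phi_l\sqrt{A_k}$ for $k\in G_l$, and define the *load* of $G_l$ as

$$\Lambda_l=\sum_{k\in G_l}A_k\frac{1-\delta_k}{\delta_k}.$$

We require that every $\delta_k<1$, that $\Lambda_1=1$, and that $\Lambda_l<1$ for $l>1$. The *value* of the schedule is $V_L$, where

$$V_0=0,\qquad V_l=(1-\Lambda_l)V_{l-1}+\sum_{k\in G_l}A_k(1-\delta_k).\tag{11}$$

*Lemma 4:* Suppose that all $\delta_k\le\theta<1$ and that $K\ge\max\{1/\eta,\,8/\epsilon^4\}$, with $\eta$ as in Lemma 3. Then $\mathcal E\ge(1-\epsilon)^3V_L$.

*Proof:* Each mode inherits the number $\delta$ of its packet. Define

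$$F_0=0,\quad F_1=1,\quad F_l=\frac{F_{l-1}}{1-\Lambda_l}\ \ (l>1),\qquad b_0=0,\quad b_l=\frac{F_l}{K\phi_l^2}.$$

Both sequences are nondecreasing. For a mode $i$ in group $l$, put $\pi_i=b_lv_i/F_L$. Summing over the modes of that group and using (11),

$$\sum_ib_lv_i=F_l\Lambda_l=F_l-F_{l-1},\qquad \sum_ib_lv_i\delta_i=F_lV_l-F_{l-1}V_{l-1}.\tag{12}$$

Thus $\sum_i\pi_i=1$ and $\sum_i\pi_i\delta_i=V_L$. Since each value is repeated $K$ times, $\max_i\pi_i\le1/K$.

Next we partition $\{1,\dots,L\}$ randomly into intervals. Let $v[s,t]$ be the sum of $v_i$ over the modes of groups $s,\dots,t$. Start with right endpoint $t=L$, and choose the left endpoint $s\le t$ with probability

$$(b_s-b_{s-1})\,v[s,t]/F_t.$$

These probabilities sum to one by (12). If $s>1$, repeat with right endpoint $s-1$.

Let $c_{ll'}$ be the mean of the variable that equals $1/v[s,t]$ if $l$ and $l'$ lie in a common interval $[s,t]$ of the partition, and zero otherwise. If $u_t$ is the probability that $t$ is a right endpoint, then

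$$c_{ll'}=b_l\sum_{t\ge l'}u_t/F_t,\qquad l\le l'.$$

By the definition of $c_{ll'}$, we have $\sum_lv[l,l]\,c_{ll'}=1$. Keeping only the terms $l\le l'$ and using (12) gives $F_{l'}\sum_{t\ge l'}u_t/F_t\le1$. Hence, for all $l$ and $l'$,

$$c_{ll'}\le\frac{b_{\min(l,l')}}{F_{\max(l,l')}}\le\frac{b_{l'}}{F_l}.\tag{13}$$

Given the partition, apply Lemma 3 to the modes of each interval. Its hypothesis holds because an interval consists of whole packets. Let $P$ be the direct sum of the resulting projections, so that $E\{P_{ii}\}\ge(1-\epsilon)\delta_i$.

Let $i$ belong to packet $k$ of group $l$, and let $j\ne i$ belong to group $l'$. By (7) and (13), the left side of (6) is at most

$$\frac{d_iv_jb_{l'}}{F_l}=\frac{d_iv_ib_l}{F_l}\,\frac{\pi_j}{\pi_i}=\frac{\delta_k^2}{K\phi_l^2}\,\frac{\pi_j}{\pi_i}=\frac{A_k}{K}\,\frac{\pi_j}{\pi_i}\le\frac{a_i\pi_j}{\pi_i}.$$

Lemma 2 completes the proof. ∎

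### C. Choosing the Schedule

*Lemma 5:* Suppose that the packet weights are at most $\alpha$ and sum to $S'>0$. Put $V^\circ=\psi(S'/(1+\alpha))$. Then there is a schedule of value at least $V^\circ$ in which $1-\delta_k\ge(1-\sqrt{V^\circ})/(1+\alpha)$ for every $k$.

*Proof:* We insert the packets in order of increasing weight, and stop as soon as the value reaches $V^\circ$. We maintain the invariant that $\delta_k^2\ge V_{L-1}$ throughout the last group. We will show that inserting a packet of weight $A$ raises the current value $V$ to

$$V'\ge V+\frac{A}{1+\alpha}(1-\sqrt V)^2.\tag{14}$$

By (2) and the concavity of $\psi$, the right side is at least $\psi(\psi^{-1}(V)+A/(1+\alpha))$. The value therefore reaches $V^\circ$ by the time all packets have been inserted.

For the first packet, choose the level so that $\delta=A/(1+A)$. The load is $1$ and the value is $A/(1+A)$, as required.

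For a later packet, if $\phi_L\sqrt A>\sqrt V$, we first open a new, empty last group with the smaller level $\sqrt{V/A}$. In either case, let $\phi$ and $\Lambda\le1$ be the level and load of the group that is now last, and let $V_-$ be the value preceding it. Put $\delta=\phi\sqrt A$ and $d=\delta/(1-\delta)$. The invariant and the order of insertion give

$$V_-\le\delta^2\le V,$$

and $\delta$ is at least every $\delta_k$ in the last group. We add the packet to this group and distinguish two cases.

*1) The new load $\Lambda+A/d$ is less than $1$.* We have a schedule that satisfies the invariant, and

$$V'-V=A(1-\delta)-(A/d)V_-\ge A(1-\delta)^2.$$

*2) The new load is $1+\zeta$, where $0\le\zeta\le A/d$.* We discard all earlier groups. Let $W\ge A$ be the total weight of the remaining group, so that $\sum_kA_k/\delta_k=1+\zeta+W$. Multiplying its level by

$$\omega=1+\frac{\zeta}{1+W}$$

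makes its load equal to $1$. Since $\zeta\delta\le A(1-\delta)$,

$$1-\omega\delta\ge\frac{1-\delta}{1+A}>0.\tag{15}$$

We thus have a schedule with one group, for which the invariant is trivial.

Moreover, $1+W=\sum_kA_k/(\omega\delta_k)\ge W/(\omega\delta)$, where the $\delta_k$ are the values before rescaling. Therefore

$$(\omega-1)\sum_kA_k\delta_k\le\frac{\zeta\delta W}{1+W}\le\zeta\omega\delta^2.$$

Using $1-\Lambda=A/d-\zeta$ and $V_-\le\omega\delta^2$, we obtain

$$\begin{aligned}V'-V&=A(1-\delta)-(A/d-\zeta)V_--(\omega-1)\sum_kA_k\delta_k\\&\ge A(1-\delta)(1-\omega\delta)\ \ge\ \frac{A(1-\delta)^2}{1+A}.\end{aligned}$$

In both cases (14) follows from $\delta\le\sqrt V$. The bound on $1-\delta_k$ follows from $\delta\le\sqrt{V^\circ}$ and (15). ∎

### D. Summary of the Lower Bound

Fix $0<\epsilon<1$. Choose $\bar S\ge1$ with $\psi(\bar S)\ge1-\epsilon$, put $\theta=(1+\sqrt{\psi(\bar S)})/2$, and choose $K$ as in Lemma 4. Suppose that $r(M)\ge K\bar S/\epsilon$.

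Let $\tilde S=\min\{S,\bar S\}$ and $\tilde a_i=a_i\tilde S/S$. Sort the $\tilde a_i$ in decreasing order and cut the list into packets of $K$, dropping an incomplete last packet. Give each packet a weight of $K$ times its smallest $\tilde a_i$. Each weight is at least the sum of the next $K$ entries of the list, or of all that remain. The weights therefore sum to at least

$$\tilde S-K\max_i\tilde a_i\ge(1-\epsilon)\tilde S,$$

and each is at most $K\max_i\tilde a_i\le\epsilon$. Lemma 5 with $\alpha=\epsilon$ gives a schedule with all $\delta_k\le\theta$. By Lemma 4 and the concavity of $\psi$,

$$\mathcal E\ge(1-\epsilon)^5\psi(\tilde S)\ge(1-\epsilon)^6\psi(S).\tag{16}$$

For independent noise, (16) at $\sigma_w=0$ and monotonicity in $\sigma_w$ give $\mathcal E_{\rm ind}\ge(1-\epsilon)^6\psi(S_h)$. We may also use the classical choice $H=M$, with Gaussian noise of covariance $\rho\sigma_w^2I$ and $\Pi$ proportional to $(M^*M)^{-1}$. In Lemma 1 we then have

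$$E\{\|e\|^2\}=\rho\,\frac{S_w}{1+S_w},\qquad\|\Pi\|=\frac1{r(M)}.\tag{17}$$

Taking $\rho=1-\epsilon$ yields $\mathcal E_{\rm ind}\ge(1-\epsilon)^2S_w/(1+S_w)$. Since

$$\frac S{1+S}\le\frac{S_h}{1+S_h}+\frac{S_w}{1+S_w},\tag{18}$$

it follows that $\mathcal E_{\rm MX}\le(1-\epsilon)^{-6}(\kappa+1)\mathcal E_{\rm ind}$.

It remains to treat small effective rank. Let $r_0$ be the above threshold for $\epsilon=1/2$, and suppose that $r(M)<r_0$. The smallest singular value $\mu$ then satisfies $a=\sigma_h^2/\mu^2\ge S_h/r_0$. Let the corresponding entry of $H$ be $0$ with probability $a/(1+a)$ and $\mu(1+a)$ otherwise. Keep the other entries at their means, and take $w=0$. The random entry has mean $\mu$ and variance $\sigma_h^2$. When it vanishes, two opposite unit vectors in this mode are indistinguishable, so

$$\mathcal E_{\rm ind}\ge\frac a{1+a}\ge\frac{1}{r_0}\,\frac{S_h}{1+S_h}.$$

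Also, (17) with $\rho=1/32$ gives $\mathcal E_{\rm ind}\ge S_w/(64(1+S_w))$. By (18), $\mathcal E_{\rm MX}\le(r_0+64)\mathcal E_{\rm ind}$.

Restoring $U$ and renaming $\epsilon$, we have proved the following theorem.

***Theorem 1 (Lower Bound):*** Consider the model (4), with $M$ of full column rank and $\|x\|\le U$.

1. There is an absolute constant $c>0$ such that $\mathcal E\ge\mathcal E_{\rm ind}\ge c\,\mathcal E_{\rm MX}$ for all $n$, $m$, $M$, $\sigma_h$, $\sigma_w$, and $U$.
2. For every $\epsilon>0$ there is an $r_\epsilon$, depending only on $\epsilon$, such that $r(M)\ge r_\epsilon$ implies

$$\mathcal E\ge(1-\epsilon)U^2\psi(S),\qquad \mathcal E_{\rm ind}\ge(1-\epsilon)U^2\max\left\{\psi(S_h),\frac{S_w}{1+S_w}\right\}.$$

## V. A NULLING ESTIMATOR AND EXAMPLES

### A. Attaining the Lower Bound

The estimator (1) treats interference from every mode as noise. When the modes fall into blocks of very different sizes, an estimator that knows $H$ can remove the interference of the smaller blocks on the larger ones at negligible cost. We now show that this attains $\psi$.

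Let $U=1$, and fix $\sigma_h>0$ and a target $S_h>0$. For integers $q\ge1$ and $N\ge2$, put $h=S_h/q$. Let $M$ be square and diagonal with $q$ blocks, where block $k$ has size $N^k$ and diagonal entries $\sigma_h\sqrt{N^k/h}$. Then $\sigma_h^2\operatorname{Tr}((M^*M)^{-1})=S_h$ and $r(M)=qN$.

The entries of $Z=M^{-1}(H-M)$ are centered and uncorrelated, with variance $h/N^k$ in the rows of block $k$. Let $Z_k$ be the submatrix formed by those rows and the columns of blocks $1,\dots,k-1$. Block $k$ of $z=M^{-1}y$ is

$$z_k=x_k+Z_kx_{<k}+n_k,$$

where, under every distribution in $\mathcal P$,

$$E\{n_k\}=0,\qquad E\{\|n_k\|^2\}=h\|x_{\ge k}\|^2+S_w/q.$$

Define

$$\hat x_k=g_kQ_kz_k,\qquad Q_k=(I+\sqrt N\,Z_kZ_k^*)^{-1},\qquad g_k=1-\sqrt{\psi(S_h-kh)},\tag{19}$$

with $Q_1=I$. The error is

$$\hat x_k-x_k=Q_k\bigl((g_k-1)x_k+g_kn_k\bigr)+g_kQ_kZ_kx_{<k}-(I-Q_k)x_k.\tag{20}$$

The last two terms are small. First, $\|Q_kZ_k\|^2\le1/(4\sqrt N)$ for every realization. Second, $(I-Q_k)^2\preceq\sqrt N Z_kZ_k^*$, and $Z_k$ has at most $2N^{k-1}$ columns. Hence $E\{\|(I-Q_k)x_k\|^2\}\le2h/\sqrt N$ for $\|x\|\le1$.

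Since $\|Q_k\|\le1$, the mean squared norms of the first terms in (20) sum to at most

$$\sum_k\bigl((1-g_k)^2\|x_k\|^2+hg_k^2\|x_{\ge k}\|^2\bigr)+S_w\le\max_l\Bigl\{(1-g_l)^2+h\sum_{k\le l}g_k^2\Bigr\}+S_w.$$

By (2), $(1-g_l)^2=\psi(S_h-lh)$ and $g_k^2=\psi'(S_h-kh)$. As $\psi'$ is monotone with values in $[0,1]$,

$$h\sum_{k\le l}g_k^2\le\psi(S_h)-\psi(S_h-lh)+h.$$

Minkowski's inequality therefore gives

$$\bigl(E\{\|\hat x-x\|^2\}\bigr)^{1/2}\le\bigl(\psi(S_h)+h+S_w\bigr)^{1/2}+N^{-1/4}\bigl(\sqrt q/2+\sqrt{2S_h}\bigr).$$

Choosing first $q$ and then $N$ large proves the first assertion below.

***Theorem 2 (Sharpness):*** For all positive $\sigma_h$, $S_h$, $U$, $\epsilon$, and $r$, there is a mean $M$ with this value of $S_h$ and with $r(M)\ge r$ for which the estimator (19) satisfies

$$\sup_{\|x\|\le U}E\{\|\hat x-x\|^2\}\le(1+\epsilon)U^2\bigl(\psi(S_h)+S_w\bigr)$$

for every $\sigma_w\ge0$ and every distribution in $\mathcal P$. Consequently, with suprema taken over all models (4) of any dimensions that have $r(M)\ge r$,

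$$\lim_{r\to\infty}\ \sup\ \lim_{\sigma_w\to0}\frac{\mathcal E_{\rm MX}}{\mathcal E_{\rm ind}}\;=\;\lim_{r\to\infty}\ \sup\frac{\mathcal E_{\rm MX}}{\mathcal E}\;=\;\kappa,$$

and

$$\kappa\le\lim_{r\to\infty}\ \sup\frac{\mathcal E_{\rm MX}}{\mathcal E_{\rm ind}}\le\kappa+1.$$

The upper bounds on these ratios follow from Theorem 1, (3), and (18). For the lower bounds, apply the first assertion with $S_h$ equal to a maximizer in (3), and let $\sigma_w\to0$.

The estimator (19) is linear in $y$ and does not depend on the distribution. The constant $\kappa$ is therefore the same if a single estimator must serve all distributions with the given statistics.

### B. Role of the Assumptions

The restriction to uncorrelated entries cannot simply be dropped. Consider the two-tap channel

$$H=\begin{bmatrix}1&0\\ \xi&1\\0&\xi\end{bmatrix},\qquad E\{\xi\}=0,\quad E\{|\xi|^2\}=1,$$

with independent white noise and $U=1$. Since $H^*H\succeq\frac34I$, least-squares with known $H$ has MSE at most $8\sigma_w^2/3$ under every distribution. Now let $g$ be the middle column of a fixed linear estimator. Its MSE is at least $\|g\|^2$ at $x=(1,0)^*$ and at least $\|g-x\|^2$ at $x=(0,1)^*$. Its worst-case MSE is thus at least $1/4$, and the gain from knowing $H$ is unbounded as $\sigma_w\to0$.

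The matrices of Lemma 2 need not have zero pseudocovariance. If this is prescribed in addition to (4), then Theorem 1 remains valid with $\sigma_h^2$ replaced by $\sigma_h^2/2$ in its bounds. Indeed, at that variance the real covariance of the constructed matrix is dominated by the prescribed one, so the second reduction of Section II applies with real Gaussian terms. We do not determine the sharp constant for this smaller class.

## VI. CONCLUSION

We compared the closed-form estimator of [1], for white noise and uncorrelated matrix entries of equal variance, with arbitrary estimators that observe the model matrix. Under an unfavorable distribution with the given mean and covariance, observing the matrix gains at most a constant factor. In the limit of large effective rank, at least $1/\kappa\approx65.7\%$ of the error floor remains, and this fraction is best possible. A guarantee of a larger gain must therefore rest on properties of the distribution beyond these statistics.

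The sharp constant at small effective rank remains open, as does the question of whether $\kappa$ is also the largest gain for independent noise at intermediate noise levels.
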